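# Gap-free consideration set structures for network revenue management under random utility and regular choice

Claude

*Autonomous unpublished manuscript*

## Abstract

The choice-based deterministic linear program ($CDLP$) of network revenue management is hard to solve when the consideration sets of customer segments overlap. Its segment-based relaxation with product cuts ($SDCP+$) is compact when these sets are small. Strauss and Talluri showed that the two have the same value if the consideration sets form a tree. Known results on consistent marginals extend this to acyclic hypergraphs and, for arbitrary choice models, no further. We show that many more structures are free of a gap when choice follows a random utility model, and we determine all of them. Fix a network, fares and consideration sets, with no two products having both the same fare and the same resources. We give a combinatorial condition that is necessary and sufficient for $CDLP=SDCP+$ to hold for all capacities and all random utility demand models. We give a second, strictly stronger condition that does the same for regular choice models. Both conditions allow unbounded treewidth. They can be tested in polynomial time for a fixed number of resources and are coNP-hard to test in general. For both classes of choice models we also list the consideration set structures that have no gap on any network at any fares.

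**Keywords:** random utility, network revenue management, consideration sets, linear programming relaxations

## 1 Introduction and literature review

In choice-based network revenue management (RM), a firm sells products that draw on shared, perishable resources, and each arriving customer chooses among the products on offer. The dynamic program for this problem is too large to solve. The usual substitute is the linear program $CDLP$ of Gallego, Iyengar, Phillips, and Dubey [9] and Liu and van Ryzin [11], which has a column for every offer set. Finding an entering column is NP-hard under the multinomial logit (MNL) model with overlapping segments (Bront, Méndez-Díaz, and Vulcano [4]). It is also NP-hard when every customer ranks at most two products (Feldman, Paul, and Topaloglu [7]).

Talluri [16] relaxed $CDLP$ by giving each segment its own offer sets. Meissner, Strauss, and Talluri [12] added *product cuts*, which make the segments agree on the products they share. The result is $SDCP+$. Strauss and Talluri [14, Proposition 2] proved that $CDLP=SDCP+$ whenever a certain intersection graph of the consideration sets is a forest. Their journal version [15] also covers fully nested sets.

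The best available condition comes from outside RM. By Vorob'ev [18], consistent marginal distributions on a family of sets always extend to a joint distribution exactly when the family is acyclic in the sense of Beeri, Fagin, Maier, and Yannakakis [1]. This property is also called $\alpha$-acyclicity. Del Pia and Khajavirad [6] proved that it characterizes exactness of the complete edge relaxation in binary polynomial optimization. That relaxation is the polytope of $SDCP+$ without the capacity constraints.

These results allow every objective function. The objectives of RM are special, because products substitute for one another and every segment pays the same fare for a product. The closest work on restricted objectives concerns pairwise binary models. There the local relaxation is exact if the signs of the interactions create no frustrated cycle; see Padberg [13], Weller, Rowland, and Sontag [20], who also combine such results over blocks, and Weller [19]. In RM this covers consideration sets of size two that form a bipartite graph.

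This paper settles the question for consideration sets of any size and for two classes of choice models. The first is the class of random utility models, which contains MNL and its mixtures. The second is the larger class of regular models, studied in assortment optimization by Berbeglia and Joret [2]. Our main result, Proposition 1, takes a network and fares as given, assuming that no two products agree in both fare and resources. For each class it states exactly when no capacities and no demand model can produce a gap. The answer depends on how bid prices can order the products, and it differs between the two classes.

Some of our tools are classical. Gluing distributions along a common marginal goes back to [18], and threshold rounding is standard for pairwise models. Decomposition along cliques is treated by Tarjan [17]. Joins of a clique with a bipartite graph appear as its basic pieces in Gallai [8] and Gavril [10]. Here those pieces arise from the ordering of the products.

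We set up the model in §2. In §3 we describe the two formulations, and state and prove the characterization. In §4 we revisit a test network from [14]. In §5 we derive the structures that are gap-free on every network, and an application that separates the two classes. In §6 we study the complexity of testing the conditions, and §7 concludes.

## 2 Model and notation

There are $m$ resources with capacity vector $\vec c_0\ge 0$, a horizon of $T$ periods, and a set $J$ of $n$ products. Product $j$ has fare $r_j>0$ and uses the resources marked in column $A_j$ of a 0-1 matrix $A$.

A customer of segment $l\in\{1,\dots,L\}$ arrives in a period with probability $\lambda_l>0$, where $\sum_l\lambda_l\le1$. The segment has consideration set $C_l$, and $\bigcup_l C_l=J$. When $S$ is offered, the customer buys $j\in S\cap C_l$ with probability $P^l_j(S)$ and buys nothing with probability $P^l_0(S)$. These probabilities depend only on $S\cap C_l$. A *demand model* specifies all the $\lambda_l$ and $P^l$.

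We use three classes of choice models.

- A *random utility* model is a mixture of lists. A *list* $(j_1,\dots,j_s)$ of distinct products in $C_l$ describes a customer who buys the first listed product on offer, if there is one.
- A *regular* model satisfies $P^l_j(S')\le P^l_j(S)$ whenever $S\subseteq S'$ and $j\in S\cup\{0\}$.
- An *arbitrary* model has no further restriction.

Each class is closed under mixtures and is contained in the next.

A bid-price vector $\pi\in\mathbb R^m_{+}$ gives product $j$ the *margin* $\rho_j=r_j-\pi^{\top}A_j$. For any $\rho\in\mathbb R^J$ we write
$$R^l_\rho(S)=\sum_{j\in S\cap C_l}\rho_jP^l_j(S).$$
We call $\rho$ *generic* if its entries are distinct and nonzero, and we call $\pi$ generic if its margin vector is. The network has *no duplicates* if the pairs $(r_j,A_j)$ are distinct. In that case the non-generic $\pi$ lie in finitely many hyperplanes, so the generic ones are dense in $\mathbb R^m_+$.

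A set of products is *covered* if it is contained in some $C_l$. The *product graph* $G$ has vertex set $J$, and its edges are the covered pairs. We write $G[Y]$ for the subgraph induced by $Y$. A *hole* is a chordless cycle of length at least four. The empty set counts as a clique.

## 3 Approximations

### 3.1 Choice Deterministic Linear Program ($CDLP$)

After dividing its variables by $T$, $CDLP$ selects a probability distribution $\nu$ on the subsets of $J$:
$$CDLP=\max_\nu\Big\{T\sum_l\lambda_l\,\mathbb E_\nu R^l_r(S)\ :\ T\sum_l\lambda_l\,\mathbb E_\nu A\vec P^l(S)\le\vec c_0\Big\}.\tag{1}$$
Here $\vec P^l(S)$ is the vector of purchase probabilities of the $n$ products.

### 3.2 Segment-based relaxation with product cuts ($SDCP+$)

$SDCP+$ has a weight $w^l_S\ge0$ for each segment $l$ and each $S\subseteq C_l$, with $\sum_S w^l_S=T$. Revenue and resource use are computed segment by segment. The product cuts are
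$$\sum_{U\subseteq S\subseteq C_l}w^l_S=\sum_{U\subseteq S\subseteq C_k}w^k_S\qquad\text{for all } l,k \text{ and all } U\subseteq C_l\cap C_k .$$
By inclusion–exclusion, they say that the distributions $w^l/T$ and $w^k/T$ have the same marginal on $C_l\cap C_k$.

We therefore define a *local plan* $\mu$ as a family of distributions $\mu_F$ on the subsets of $F$, one for each covered set $F$, such that $\mu_{F'}$ is the marginal of $\mu_F$ whenever $F'\subseteq F$. Then $SDCP+$ is (1) with $\nu$ replaced by a local plan, where the expectation for segment $l$ is taken under $\mu_{C_l}$. The formulation in [14] also limits segment $l$ to $\lambda_lT$ units of each resource, which holds automatically.

The marginals of any $\nu$ form a local plan, so $CDLP\le SDCP+$. We call the data $(A,r,\{C_l\})$ *gap-free* for a class of choice models if $CDLP=SDCP+$ for every $T$, every $\vec c_0$ and every demand model from that class.

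Bid prices remove the capacities from the question. Define
$$Z(\rho)=\max_{S\subseteq J}\sum_l\lambda_lR^l_\rho(S),\qquad Z^+(\rho)=\max_{\mu}\sum_l\lambda_l\,\mathbb E_\mu R^l_\rho .$$
Both are continuous in $\rho$ and in the demand model, and $Z\le Z^+$.

**Lemma 1.** *Fix a demand model. If $Z=Z^+$ at $r-A^\top\pi$ for every $\pi\ge0$, then $CDLP=SDCP+$ for all $T$ and $\vec c_0$. Otherwise $CDLP<SDCP+$ for some integer $T$ and some integer vector $\vec c_0$.*

Proof

Both programs are feasible, since the firm can offer nothing. Linear programming duality gives
$$CDLP=\min_{\pi\ge0}\big\{\pi^\top\vec c_0+TZ(r-A^\top\pi)\big\},\qquad SDCP+\,=\min_{\pi\ge0}\big\{\pi^\top\vec c_0+TZ^+(r-A^\top\pi)\big\}.\tag{2}$$
This proves the first statement.

Now suppose $Z(\rho)<Z^+(\rho)$ at $\rho=r-A^\top\pi$. Let $\mu$ attain $Z^+(\rho)$, let $\vec q$ be its expected resource use per period, and set $\vec c_0=\lceil T\vec q\,\rceil$. Then $\mu$ is feasible, so $SDCP+\ \ge T(Z^+(\rho)+\pi^\top\vec q\,)$. By (2), $CDLP\le T(Z(\rho)+\pi^\top\vec q\,)+\sum_i\pi_i$. The second bound is smaller than the first when $T$ is large. □

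### 3.3 Example showing a gap that depends on the fares

Take one leg with unit capacity, $T=1$, and five products with fares $(2,2,1,1,3)$. Four segments arrive with probability $1/4$ each. Each segment follows a single list and considers only the products on it. The product graph is the hole $1,2,3,4$ with product 5 attached to products 1 and 2.

| List | Sets offered with weight $1/2$ each | Expected revenue |
|---|---|---|
| $(1,2,5)$ | $\{1,2,5\}$ and $\{5\}$ | $5/2$ |
| $(3,2)$ | $\{2\}$ and $\{3\}$ | $3/2$ |
| $(3,4)$ | $\{3\}$ and $\{4\}$ | $1$ |
| $(4,1)$ | $\{4\}$ and $\{1\}$ | $3/2$ |

Table 1: A feasible solution of $SDCP+$.

**Claim:** $SDCP+\ \ge 13/8$ and $CDLP\le 12/8$.

Proof

Two segments share at most one product, and both offer it with probability $1/2$. So Table 1 satisfies the product cuts, and its value is $13/8$.

Now fix an offer set. If it contains neither 1 nor 2, the four lists earn at most $3+1+1+1$. Otherwise the first list earns 2. The other three then earn at most $1+1+2$ if product 3 or 4 is offered, and at most $2+0+2$ if not. The total never exceeds 6. □

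The cycle alone does not explain this gap. Proposition 1 will show that no regular model has a gap on this leg if product 5 is given the lowest fare. If product 5 is deleted, no regular model has a gap on any network.

### 3.4 An admissible structure for consideration sets

Let $\rho$ be generic, and let $J^+=\{j:\rho_j>0\}$. A *superior* of $j$ is a neighbor of $j$ in $G$ with a larger margin. A product is *contested* if it lies in $J^+$ and has a superior. Let $X$ be the set of contested products. Under regular choice, only these require a decision: products outside $J^+$ can be withheld, and those in $J^+\setminus X$ can always be offered.

A *companion* of an edge $ab$ is a product $c\in J^+\setminus\{a,b\}$ such that $\{a,b,c\}$ is covered. For a hole $H$ of $G[X]$ and an edge $ab$ of $H$ with $\rho_a>\rho_b$, consider three properties:

- **(E1)** $a$ is the only superior of $b$.
- **(E2)** $ab$ has no companion.
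- **(E3)** Every companion $c$ of $ab$ has $\rho_c<\rho_b$ and is adjacent to all products of $H$.

We call $\rho$ *admissible* if the following hold:

- **(C1)** Every clique of $G[X]$ is covered.
- **(C2)** Every hole of $G[X]$ has even length.
- **(C3)** Every edge of every hole of $G[X]$ satisfies (E1) or (E3).

We call $\rho$ *strongly admissible* if these conditions hold with (E2) in place of (E3). Finally, the consideration sets are *acyclic* if $G$ has no hole and every clique of $G$ is covered. For acyclic sets every generic $\rho$ is strongly admissible, and every strongly admissible $\rho$ is admissible.

Our main result is the following.

**Proposition 1.** *Fix $A$, $r$ and the consideration sets. In (a) and (b), assume that the network has no duplicates.*

*(a) The data are gap-free for random utility models if and only if $r-A^\top\pi$ is admissible for every generic $\pi\ge0$.*

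*(b) The data are gap-free for regular models if and only if $r-A^\top\pi$ is strongly admissible for every generic $\pi\ge0$.*

*(c) The data are gap-free for arbitrary models if and only if the consideration sets are acyclic.*

*If the condition in (a) fails, a gap already occurs for a demand model in which each segment is a finite mixture of MNL models.*

Parts (a) and (b) are the new results. Part (c) is essentially known [6, 18], and we include it because the same lemmas prove it.

Part (c) contains the forest theorem of [14]. If the intersection graph of [14] is a forest, some segment node has degree at most one, so all nonempty intersections of that segment with the others coincide. Removing such segments one at a time gives the running intersection property, which is equivalent to acyclicity [1].

### 3.5 Equivalence for admissible structures

The proof in [14] turns every solution of $SDCP+$ into a solution of $CDLP$. That is impossible once $G$ has a hole. We show instead that a suitably chosen *optimal* solution can be converted. This needs three lemmas. The first records what we use about choice.

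**Lemma 2.** *Let $\rho$ be generic, let segment $l$ be regular, and write $R=R^l_\rho$.*

*(i) $R(S\cap J^+)\ge R(S)$ for every $S$.*

*(ii) If $k\in J^+$ and $S$ contains no superior of $k$, then $R(S\cup\{k\})\ge R(S)$.*

*(iii) Let $a,b\in J^+$ be distinct and let $S\subseteq J^+\setminus\{a,b\}$. Suppose that $S=\emptyset$, or that the segment follows a random utility model and all margins in $S$ are below $\min\{\rho_a,\rho_b\}$. Then*
$$R(S\cup\{a\})+R(S\cup\{b\})\ge R(S\cup\{a,b\})+R(S).\tag{3}$$

Proof

(i) Removing the products outside $J^+$ deletes nonpositive terms and lowers no remaining purchase probability.

(ii) We may assume $k\in C_l\setminus S$ and $S\subseteq C_l$. With $\rho_0=0$,
$$R(S\cup\{k\})-R(S)=\sum_{j\in S\cup\{0\}}\big(P^l_j(S)-P^l_j(S\cup\{k\})\big)(\rho_k-\rho_j).$$
Both factors of every term are nonnegative.

(iii) For $S=\emptyset$, use $P^l_a(\{a,b\})\le P^l_a(\{a\})$ and the same inequality for $b$. In the other case it is enough to treat one list. Let $z\le\min\{\rho_a,\rho_b\}$ be the margin that the list earns from $S$. If one of $a,b$ is not preferred to the choice made from $S$, adding that product changes nothing and (3) is an equality. If both are preferred, the left side is $\rho_a+\rho_b$ and the right side is at most $\max\{\rho_a,\rho_b\}+z$. □

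A local plan $\mu$ is *realizable on* $Y\subseteq J$ if some distribution on the subsets of $Y$ has marginal $\mu_F$ on every covered $F\subseteq Y$. A set $Y$ is *prime* if there is no clique $K\subseteq Y$ for which $G[Y\setminus K]$ has two or more components. The next lemma is the standard gluing argument.

**Lemma 3.** *Suppose that every clique of $G[Y]$ is covered and that $\mu$ is realizable on every prime subset of $Y$. Then $\mu$ is realizable on $Y$.*

Proof

We use induction on $|Y|$. If $Y$ is not prime, it is the union of two proper subsets $Y_1,Y_2$ such that $K=Y_1\cap Y_2$ is a clique and no edge joins $Y_1\setminus K$ to $Y_2\setminus K$. By induction $\mu$ has realizations on $Y_1$ and on $Y_2$. Since $K$ is covered, both have marginal $\mu_K$.

Draw the offered subset of $K$ from $\mu_K$, and complete it independently on the two sides using the two conditional distributions. Every covered subset of $Y$ is a clique, so it lies in $Y_1$ or in $Y_2$ and has the correct marginal. □

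To describe the prime sets we use the following property of a set $Y$:

- **(L)** If $ab$ is an edge of a hole of $G[Y]$, then every common neighbor of $a$ and $b$ in $Y$ has a smaller margin than both.

Property (L) passes to subsets. If $\rho$ is admissible, then $X$ has property (L). Indeed, a common neighbor in $X$ is a companion by (C1), and each of (E1) and (E3) puts its margin below $\rho_b$.

**Lemma 4.** *Let $Y$ be prime and not a clique. Suppose that $Y$ has property (L) and that $G[Y]$ has no odd hole. Let $Q$ be the set of products in $Y$ that are adjacent to all other products of $Y$, and let $B=Y\setminus Q$. Then $G[B]$ is a connected bipartite graph with at least three vertices, and each of its edges lies on a hole of $G[B]$.*

Proof

The set $B$ is nonempty, and no product of $B$ is adjacent to all the others in $B$. Moreover $B$ is prime, because a clique $K$ that disconnects $B$ would give a clique $K\cup Q$ that disconnects $Y$. For the rest of the proof we work in $G[B]$.

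Suppose there is a triangle. Among the products that lie in triangles, let $z$ have the smallest margin, and let $N$ be the set of its neighbors. The graph $G[B\setminus(N\cup\{z\})]$ is nonempty. Let $D$ be any of its components, and let $N_D\subseteq N$ consist of the products with a neighbor in $D$. Since $N_D$ separates $z$ from $D$, it is not a clique.

Take nonadjacent $u,u'\in N_D$. A shortest $u$–$u'$ path with interior in $D$ forms a hole with $z$, and this hole contains the edge $zu$. A neighbor of $u$ in $N$ would lie in a triangle and, by (L), would have a smaller margin than $z$. So $u$ has no neighbor in $N$. In particular, every other member of $N_D$ is nonadjacent to $u$, and the same argument applies to it. Thus no member of any $N_D$ has a neighbor in $N$.

Let $N'$ be the set of products in $N$ that have a neighbor in $N$. It is nonempty because $z$ lies in a triangle. By the previous paragraph, all neighbors of products in $N'$ lie in $N'\cup\{z\}$. So the clique $\{z\}$ separates $N'$ from $D$, a contradiction.

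Hence $G[B]$ has no triangle. A shortest odd cycle would be an odd hole, so $G[B]$ is bipartite. Being prime and not complete, it is connected, has at least three vertices, and has no cut vertex. Every edge therefore lies on a cycle, and a shortest cycle through that edge is a hole. □

In particular, a prime set that contains no hole is a clique. Together with Lemma 3 this gives:

$$\text{if } G[Y] \text{ has no hole and all its cliques are covered, then every local plan is realizable on } Y.\tag{4}$$

Taking $Y=J$ proves the "if" part of Proposition 1(c).

**Proposition 2.** *Let $\rho$ be generic. Then $Z(\rho)=Z^+(\rho)$ if $\rho$ is admissible and all segments follow random utility models. The same holds if $\rho$ is strongly admissible and all segments are regular.*

Proof

By Lemma 2(i), some local plan attaining $Z^+(\rho)$ never offers a product outside $J^+$. Among such plans, keep those that maximize $\sum_j\mu(j\text{ is offered})$. Among these, let $\mu$ minimize $\sum\mu(j\text{ and }k\text{ are offered})$, where the sum runs over the edges $jk$ of $G$. These choices are possible by compactness. We show that $\mu$ is realizable on $J$.

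*Step 1: Every product in $J^+\setminus X$ is always offered.*

Adding such a product to the offer set in every $\mu_F$ whose set $F$ contains it gives another local plan. By Lemma 2(ii) the value does not fall. So, by the choice of $\mu$, the product is already offered with probability one. Thus $\mu$ is deterministic outside $X$.

*Step 2: If $a,b\in X$ and $a$ is the only superior of $b$, then at least one of $a,b$ is always offered.*

Let $N$ consist of $b$ and its neighbors in $G$. A hole in $G[N\cap X]$ cannot contain $b$, and by (L) all its products would be superiors of $b$. So there is no such hole. By (C1) and (4), $\mu$ is realizable on $N\cap X$. By Step 1 it then has a realization $\nu$ on $N$.

Obtain $\nu'$ from $\nu$ by adding $b$ whenever $a$ is absent. Every covered set $F$ containing $b$ lies in $N$; for these sets let $\mu'_F$ be the marginal of $\nu'$. For all other covered sets let $\mu'_F=\mu_F$. Since $\nu$ and $\nu'$ have the same marginal on $N\setminus\{b\}$, the family $\mu'$ is a local plan.

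By Lemma 2(ii) the value of $\mu'$ is at least that of $\mu$. The probability of offering $b$ has risen by the probability that $\mu$ offers neither $a$ nor $b$, and no other product is affected. By the choice of $\mu$, that probability is zero.

*Step 3: Let $Y$ be an inclusion-maximal prime subset of $X$ that is not a clique, with $Q$ and $B$ as in Lemma 4. Let $ab$ be an edge of $G[B]$, and let $F=Q\cup\{a,b\}$. Then*
$$\mu_F(U)\cdot\mu_F(U\cup\{a,b\})=0\qquad\text{for every }U\subseteq Q.\tag{5}$$

The set $F$ is a clique, so it is covered by (C1). Assume $\rho_a>\rho_b$, and choose a hole $H$ of $G[B]$ through $ab$. If (E1) holds, then (5) follows from Step 2. Otherwise (E3) holds, and in the strongly admissible case (E2) holds.

We first show that the companions of $ab$ are exactly the products of $Q$. Each product of $Q$ is a companion because $F$ is covered. Conversely, let $c$ be a companion. By (E3), $b$ is a superior of $c$, so $c\in X$, and $c$ is adjacent to all of $H$. For any clique $K$, the graph $G[Y\setminus K]$ is connected and contains a product of $H$. Hence $Y\cup\{c\}$ is prime, and $c\in Y$ by maximality. Since $G[B]$ has no triangle, $c\in Q$.

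It follows that all margins in $Q$ are below $\rho_b$, and that $Q=\emptyset$ in the strongly admissible case. It also follows that $F'\cap J^+\subseteq F$ for every covered set $F'$ containing $a$ and $b$.

Suppose (5) fails for some $U$. For small $\varepsilon>0$, change $\mu_F$ by taking mass $\varepsilon$ from each of $U$ and $U\cup\{a,b\}$, and giving mass $\varepsilon$ to each of $U\cup\{a\}$ and $U\cup\{b\}$. For every covered $F'\supseteq\{a,b\}$, use the marginal of this new distribution on $F'\cap F$, and continue to withhold the products of $F'\setminus F$. Leave the other members of $\mu$ unchanged.

The marginals on $F\setminus\{a\}$ and $F\setminus\{b\}$ have not changed, so the result is a local plan. Only segments that consider both $a$ and $b$ are affected, and by (3) their values do not fall. Every product is offered with the same probability as before. So is every covered pair except $\{a,b\}$, whose probability falls by $\varepsilon$. This contradicts the choice of $\mu$.

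*Step 4: The plan $\mu$ is realizable on each set $Y$ of Step 3.*

Let $B_1,B_2$ be the two sides of $G[B]$. For $j\in B$ and $U\subseteq Q$ with $\mu_Q(U)>0$, define
$$p_j(U)=\mu_{Q\cup\{j\}}(U\cup\{j\})\,/\,\mu_Q(U).$$
Draw $U$ from $\mu_Q$, and draw $\xi$ independently and uniformly from $[0,1]$. Offer the set
$$U\ \cup\ \{j\in B_1:\xi<p_j(U)\}\ \cup\ \{j\in B_2:\xi>1-p_j(U)\}.$$

Consider an edge $ab$ of $G[B]$ and condition on $U$. The rule offers $a$ with probability $p_a(U)$, offers $b$ with probability $p_b(U)$, and offers both with probability $\max\{0,p_a(U)+p_b(U)-1\}$. By (5), the same three values hold under $\mu_{Q\cup\{a,b\}}$, and they determine the joint distribution of the pair. Every covered subset of $Y$ lies in such a set $Q\cup\{a,b\}$. So the rule realizes $\mu$ on $Y$.

*Step 5: Conclusion.*

Every prime subset of $X$ lies in a maximal one. The latter is either a covered clique or a set treated in Step 4. By Lemma 3, $\mu$ is realizable on $X$, and by Step 1 it is realizable on $J$. Thus $Z^+(\rho)$ is an average of values of offer sets, so $Z^+(\rho)\le Z(\rho)$. □

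The "if" parts of Proposition 1(a) and (b) follow. Proposition 2 gives $Z=Z^+$ at every generic $\pi$, continuity extends this to every $\pi\ge0$, and Lemma 1 applies.

*Remark 1.* If there are duplicates, the "if" parts remain true when ties between duplicates are broken by any fixed rule. To see this, perturb the margins according to the rule, apply Proposition 2, and pass to the limit.

*Remark 2.* For a single instance without duplicates, less is needed. Let $\pi^*$ be an optimal bid-price vector of $SDCP+$, and suppose Proposition 2 applies at all generic $\pi\ge0$ near $\pi^*$. Then the two convex functions minimized in (2) agree near $\pi^*$. So $\pi^*$ is a local, and hence global, minimizer of both, and $CDLP=SDCP+$.

### 3.6 A gap for all other structures

For each failure of the conditions, we exhibit a local plan and a few customers who cannot all be served as profitably by a common distribution over offer sets. The minimax theorem then supplies the arrival rates.

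Fix $\rho$. A *type* is a choice model whose consideration set is covered. We identify a type with the function $f(S)$ giving its expected margin. A distribution $\nu$ on the subsets of $J$ *dominates* a local plan $\mu$ on $f$ if $\mathbb E_\nu f\ge\mathbb E_\mu f$.

**Lemma 5.** *Let $f_1,\dots,f_s$ be types from one of the three classes, and let $\mu$ be a local plan. If no distribution dominates $\mu$ on all these types, then $Z(\rho)<Z^+(\rho)$ for some demand model from that class. If the types are lists, each segment can be taken to be a finite mixture of MNL models.*

Proof

By compactness, $\max_\nu\min_t(\mathbb E_\nu f_t-\mathbb E_\mu f_t)<0$. The minimax theorem gives a probability vector $\theta$ with
$$\max_S\sum_t\theta_tf_t(S)<\sum_t\theta_t\,\mathbb E_\mu f_t .$$
Assign each type to a segment that considers all its products, and give it arrival rate $\theta_t$. Each segment is then a mixture of its types, and $Z(\rho)<Z^+(\rho)$.

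This strict inequality survives small perturbations, so all arrival rates can be made positive. For the last statement, a list $(j_1,\dots,j_h)$ is the limit as $M\to\infty$ of the MNL model with weight $M^{h+1-i}$ on $j_i$, weight 1 on no purchase, and weight $1/M$ on the other products of $C_l$. □

**Proposition 3.** *Let $\rho$ be generic. If $\rho$ is not admissible, then $Z(\rho)<Z^+(\rho)$ for some demand model in which each segment is a finite mixture of MNL models. If $\rho$ is not strongly admissible, then $Z(\rho)<Z^+(\rho)$ for some regular demand model.*

Proof

In each case we give a local plan $\mu$ and finitely many types, assume that $\nu$ dominates $\mu$ on all of them, and derive a contradiction. Lemma 5 then applies. Cases 1–4 use only lists.

*Case 1: (C1) fails.*

Let $W$ be a minimal uncovered clique of $G[X]$. Then $k=|W|\ge3$, and every proper subset of $W$ is covered. Label $W=\{1,\dots,k\}$ so that $\rho_1>\dots>\rho_k>0$. Product 1 is contested, so it has a superior $v$, and $v\notin W$.

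Put $p=1/(k-1)$. The plan $\mu$ always offers every product outside $W$. Within a proper subset $W'$ of $W$, it offers each singleton with probability $p$, and it offers nothing with probability $1-p|W'|$. These distributions are consistent. Under $\mu$, any list of the products of $W'$ earns $p\sum_{j\in W'}\rho_j$. We use the lists
$$(1,v),\qquad (k,k-1,\dots,j)\ \text{ for } j=2,\dots,k,\qquad (1,k,k-1,\dots,3),\qquad (k-1,k-2,\dots,1).$$

Write $x=\nu(1\in S)$. The list $(1,v)$ earns $p\rho_1+(1-p)\rho_v$ under $\mu$, and at most $x\rho_1+(1-x)\rho_v$ under $\nu$. Since $\rho_v>\rho_1$, we get $x\le p$.

Let $\mathcal E_j$ be the event that $j$ is the largest label in $S\cap W$. The second group of lists gives
$$D_j:=\sum_{i=j}^k\rho_i\big(\nu(\mathcal E_i)-p\big)\ge0,\qquad j=2,\dots,k.$$
The events are disjoint and $(k-1)p=1$. Summation by parts yields
$$0\ \ge\ \sum_{j=2}^k\big(\nu(\mathcal E_j)-p\big)=\frac{D_2}{\rho_2}+\sum_{j=3}^kD_j\Big(\frac1{\rho_j}-\frac1{\rho_{j-1}}\Big).$$
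All coefficients of the $D_j$ are positive. So every $D_j$ vanishes, and $\nu(\mathcal E_j)=p$ for $j=2,\dots,k$. These events therefore have total probability one.

The list $(1,k,\dots,3)$ gives
$$x\rho_1+\sum_{j=3}^k\rho_j\,\nu\big(\mathcal E_j\cap\{1\notin S\}\big)\ \ge\ p\rho_1+p\sum_{j=3}^k\rho_j .$$
Each term on the left is at most the corresponding term on the right, so all are equal. In particular, product 1 is almost surely absent on $\mathcal E_k$.

The last list therefore earns at most $\rho_2$ on $\mathcal E_k$, and it earns $\rho_j$ on $\mathcal E_j$ for $2\le j\le k-1$. Its value under $\nu$ is at most $p\rho_2+p\sum_{j=2}^{k-1}\rho_j$. Its value under $\mu$ is $p\rho_1+p\sum_{j=2}^{k-1}\rho_j$, which is larger. This is a contradiction.

*A construction for the remaining cases.*

Let $H$ be a hole of $G[X]$. Let $Y$ be either $H$, or $H$ together with a product $c\in X$ whose only neighbors on $H$ are the ends of an edge $ab$. Label every edge of $G[Y]$ *opposite*, except for at most one edge of $H$ that is labeled *equal*. If $c$ is present, the equal edge is $ab$.

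Each nonempty clique of $G[Y]$ has exactly two subsets that contain one end of each of its opposite edges, and both ends or neither of its equal edge. These two subsets are complements in the clique. The *half plan* offers each of them with probability $1/2$, and it always offers every product outside $Y$. This is a local plan; Table 1 is an example.

**Claim:** Suppose that there is no equal edge, or that the equal edge violates (E1). Consider the lists $(j)$ for $j\in Y$, and the lists $(j,k)$ where $j\in Y$, $k$ is a superior of $j$, and $jk$ is not the equal edge. If $\nu$ dominates the half plan on these lists, then $\nu$ offers each $j\in Y$ with probability $1/2$, and almost surely offers exactly one end of each opposite edge.

To prove the claim, fix $j\in Y$ and write $x=\nu(j\in S)$. The list $(j)$ gives $x\ge1/2$. Since $j$ is contested, the hypothesis ensures that there is at least one list $(j,k)$. For every such list, the half plan offers $k$ whenever it does not offer $j$. Hence
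$$\tfrac12(\rho_j+\rho_k)\ \le\ x\rho_j+\rho_k\,\nu(j\notin S,\ k\in S)\ \le\ x\rho_j+(1-x)\rho_k .$$
As $\rho_k>\rho_j>0$, this forces $x=1/2$ and $\nu(j\notin S,\ k\in S)=1/2$. If $jk$ is an opposite edge, then $k\in Y$ is also offered with probability $1/2$. So $k$ is offered exactly when $j$ is not. This proves the claim.

In Cases 2–5, $\mu$ is a half plan and the types include the lists of the claim.

*Case 2: (C2) fails.*

Let $Y$ be an odd hole with all edges opposite. By the claim, $\nu$ offers exactly one end of every edge of an odd cycle, which is impossible.

From now on we assume (C1) and (C2).

*Case 3: An edge $ab$ of a hole $H$, with $\rho_a>\rho_b$, has a companion $c$ with $\rho_c>\rho_b$.*

Then $c\notin H$, and $ab$ violates (E1). Take $Y=H$ with equal edge $ab$. The opposite edges form a path of odd length from $a$ to $b$. By the claim, $\nu$ offers exactly one of $a,b$, each with probability $1/2$. So the additional list $(a,b,c)$ earns $(\rho_a+\rho_b)/2$ under $\nu$. Under $\mu$ it earns $(\rho_a+\rho_c)/2$, which is larger.

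*Case 4: Case 3 does not occur, but (C3) fails.*

By (C1) and the absence of Case 3, $X$ has property (L). Some edge $ab$ of a hole $H$, with $\rho_a>\rho_b$, violates (E1) and has a companion $c$ that is not adjacent to all of $H$. We have $0<\rho_c<\rho_b$, so $c\in X$.

We show that $a$ and $b$ are the only neighbors of $c$ on $H$. Suppose there is a third. Take the maximal arc of $H$ that contains $ab$ and consists of neighbors of $c$. Let $e$ be an end of this arc, and let $e'$ be the next product in the arc. Walk along $H$ from $e$, away from $e'$, until the next neighbor $g$ of $c$. The walk passes at least one non-neighbor of $c$. Also $g\notin\{e,e'\}$, because $c$ has at least three neighbors on $H$.

The walk and $c$ therefore form a hole containing the edge $ce$. Property (L) for this edge gives $\rho_{e'}<\rho_c$. Property (L) for the edge $ee'$ of $H$ gives $\rho_c<\rho_{e'}$. So there is no third neighbor.

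Now take $Y=H\cup\{c\}$ with equal edge $ab$. The opposite edges form a cycle of odd length $|H|+1$, and we reach the contradiction of Case 2.

Cases 1–4 cover every failure of admissibility.

*Case 5: $\rho$ is admissible but not strongly admissible.*

Some edge $ab$ of an even hole $H$ violates (E1) and has a companion $c$, which lies outside $H$. Take $Y=H$ with equal edge $ab$. As in Case 3, $\nu$ offers exactly one of $a,b$, each with probability $1/2$.

Add a type that behaves as follows:

- it buys $a$ with probability $1/2$ if $a$ is offered;
- it buys $b$ with probability $1/2$ if $b$ is offered;
- it buys $c$ with probability $1/2$ if $c$ is offered and neither $a$ nor $b$ is.

Its no-purchase probability is 1 if none of the three is offered, 0 if both $a$ and $b$ are offered, and $1/2$ otherwise. So the type is regular. It earns $(\rho_a+\rho_b)/4$ under $\nu$ and $(\rho_a+\rho_b+\rho_c)/4$ under $\mu$. Since $\rho_c>0$, this is a contradiction. □

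Proof of Proposition 1

The "if" parts were proved in §3.5. Proposition 3 and Lemma 1 give the "only if" parts of (a) and (b), and the statement about MNL mixtures.

For the "only if" part of (c), take $\rho=r$. Any nonnegative function on the subsets of a covered set that vanishes at $\emptyset$ is a positive multiple of an arbitrary type: let the customer buy one offered product with a suitably small probability. The plans built above are defined for any minimal uncovered clique or hole of $G$, contested or not.

If $G$ has a minimal uncovered clique $W$, use the plan of Case 1 and the indicators of $|S\cap(W\setminus\{i\})|=1$ for $i\in W$. All have expectation one under $\mu$. No set $S$ satisfies them all, since summing over $i$ would give $(k-1)|S\cap W|=k$ with $k\ge3$.

If $G$ has a hole, use its half plan, with an equal edge exactly when the hole is even. For each opposite edge, take the indicator that exactly one end is offered. For the equal edge, take the indicator that both ends are offered. A dominating distribution must alternate along the opposite edges. This is impossible on an odd hole. On an even hole it gives the last indicator expectation 0 instead of $1/2$.

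In both cases, Lemmas 5 and 1 give a gap. □

## 4 A numerical example in the literature

The parallel-flights network of Strauss and Talluri [14, §7.2.1] has three legs with two products each. The fares are $(50,70,100,110,50,70)$, and the consideration sets are $\{1,2,3,4\}$, $\{3,4,5,6\}$ and $\{1,5\}$. They report gaps between 1.3% and 2.1%.

For small generic bid prices, product 4 is a superior of products 1, 3 and 5. These three products form an uncovered clique, so (C1) fails.

Now withdraw product 3. The consideration sets still form a cycle, and the clique $\{1,4,5\}$ is uncovered. But product 4 is not contested at small bid prices, and $G[X]$ is the path $2,1,5,6$. By Remark 2, no regular model has a gap when capacities are large enough that zero bid prices are optimal for $SDCP+$. With ample capacity, the gap thus depends on the second flight being sold at two fares.

## 5 Applications

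### 5.1 Structures that are gap-free on every network

The theorem in [14] refers only to the consideration sets. We now give the best possible statement of that kind for our two classes. Recall that a *block* of a graph is a maximal connected subgraph with no cut vertex.

**Proposition 4.** *For given consideration sets, the following are equivalent.*

*(a) They are gap-free for regular models on every network and at all fares.*

*(b) They are gap-free for random utility models on a single leg at all fares.*

*(c) Every component of $G$ is of one of three kinds:*

1. *all its cliques are covered, and each of its blocks is bipartite or has no hole;*
2. *it is an odd hole;*
3. *it is an uncovered clique whose proper subsets are all covered.*

Proof

Clearly (a) implies (b).

Assume (c), and let $\rho$ be generic. The product with the largest margin in a component is not contested. So a component of the second or third kind contributes no hole and no uncovered clique to $G[X]$. In a component of the first kind, every hole lies in a bipartite block. The hole is even, and its edges have no companions, since a companion would create a triangle in that block. Hence $\rho$ is strongly admissible. Proposition 2 and continuity give $Z=Z^+$ for all $\rho$, and Lemma 1 gives (a).

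Assume (b), and let $K$ be a component. For any $v\in K$ we can choose distinct positive fares that decrease on $K$ with the distance from $v$. At $\pi=0$, all of $K\setminus\{v\}$ is then contested. By Proposition 1(a), these fares are admissible.

If $K$ contains a minimal uncovered clique or an odd hole, that set must be all of $K$, since otherwise we could choose $v$ outside it. This gives the second and third kinds.

Otherwise all cliques of $K$ are covered and all its holes are even. No edge $ab$ of a hole lies in a triangle $abc$, because the choice $v=c$ would violate both (E1) and (E3). Color each edge according to whether it lies in a triangle. Every chordless cycle then has a single color. Splitting along chords shows that every cycle has a single color. Any two edges of a block lie on a common cycle, so each block has no hole or no triangle. A block with no triangle and no odd hole is bipartite. □

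### 5.2 Two product lines with common discount products

Suppose a single resource is sold through two product lines $B_1$ and $B_2$, each with $s\ge3$ products. There is also a nonempty set $Q$ of discount products, cheaper than all the others. All fares are distinct. For each $a\in B_1$ and $b\in B_2$, one segment considers $Q\cup\{a,b\}$.

Every clique of $G$ is covered. Every hole has length four and lies in $B_1\cup B_2$. Every companion of an edge of a hole belongs to $Q$, and a bid price does not change the order of the products. So (E3) always holds, and $CDLP=SDCP+$ for every random utility model.

Here $SDCP+$ has $2^{|Q|+2}s^2$ offer-set variables. By contrast, enlarging the consideration sets to make them acyclic is expensive. To remove all holes, one of the two lines must become a clique. Some set must then contain at least $s+1$ products, which requires at least $2^{s+1}$ variables.

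This structure also separates the two classes of choice models. Suppose the two highest fares belong to different lines. At $\pi=0$, every product except the most expensive one is contested, so $G[X]$ has a hole. The cheapest product on that hole has two superiors, so its edges on the hole violate (E1). They also violate (E2), since $Q\neq\emptyset$. By Proposition 1(b), some regular model has a gap, although no random utility model does.

## 6 Testing the conditions

On a single leg, raising the bid price only deletes products from $J^+$, so it is enough to check $\pi=0$. For general networks we have the following.

**Proposition 5.** *For a given generic $\rho$, admissibility and strong admissibility can be tested in polynomial time. For networks without duplicates, the conditions of Proposition 1(a) and (b) can be tested in polynomial time when $m$ is fixed. They are coNP-hard to test when $m$ is part of the input, even if every consideration set has two products.*

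Proof

*A given $\rho$.* Apply Gilmore's criterion [3, Chapter 1] to the sets $C_l\cap X$. It says that (C1) holds exactly when, for every three of these sets, the union of their pairwise intersections is covered. Condition (C2) is decided by the polynomial-time algorithm of Chudnovsky, Scott, Seymour, and Spirkl [5] for detecting an odd hole.

An edge $ab$ lies on a hole of $G[X]$ avoiding a set $M\subseteq J\setminus\{a,b\}$ exactly when $a$ and $b$ remain connected in $G[X]$ after deleting $M$, their common neighbors, and the edge $ab$. With $M=\emptyset$, this finds all edges of holes. That decides strong admissibility, and it decides whether Case 3 of Proposition 3 occurs.

If Case 3 does not occur, the argument of Case 4 shows that a companion $c$ violating (E3) is adjacent on the hole only to $a$ and $b$. So for each edge $ab$ violating (E1) and each companion $c$, we run the connectivity test with $M$ consisting of $c$ and its neighbors other than $a,b$.

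*Fixed $m$.* The signs and order of the margins are constant on each cell of an arrangement of $O(n^2)$ hyperplanes in $\mathbb R^m_+$. There are $O(n^{2m})$ cells. They can be listed by adding the hyperplanes one at a time and solving linear programs. We test one point in each full-dimensional cell.

*Hardness.* Take a formula in conjunctive normal form with $q\ge2$ nonempty clauses. Create two resources $i^+,i^-$ for each variable $i$. Create products $u_0,\dots,u_q$ that use all resources and have distinct fares in $(0,1]$.

For each occurrence $o$ of a literal, create products $t_o$ and $t'_o$ with a common fare of at least 2, using different fares for different occurrences. If the literal is the variable $i$, then $t_o$ uses only $i^+$ and $t'_o$ uses only $i^-$. If it is the negation of $i$, exchange the two resources. The network has no duplicates.

The consideration sets are $\{u_q,u_0\}$ and, for each occurrence $o$ in clause $h$, the three pairs $\{u_{h-1},t_o\}$, $\{t_o,u_h\}$ and $\{t_o,t'_o\}$. The graph $G$ has no triangle, so both forms of admissibility say that $G[X]$ is bipartite. Every odd cycle of $G$ uses the edge $u_qu_0$ and one product $t_o$ from each clause.

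Given a generic $\pi$, declare variable $i$ true if $\pi_{i^+}>\pi_{i^-}$. No $u_h$ is a superior of any $t_o$. So $t_o$ is contested exactly when its margin is positive and its literal is true. An odd cycle in $G[X]$ therefore yields a satisfying assignment.

Conversely, any satisfying assignment can be encoded by a generic $\pi$ so small that all margins are positive. All $u_h$ are then contested, and one true literal from each clause gives a cycle of length $2q+1$ in $G[X]$. Hence the conditions hold for every generic $\pi$ if and only if the formula is unsatisfiable. □

## 7 Conclusions

Acyclicity is the exact condition for $CDLP=SDCP+$ when choice probabilities may be arbitrary. Under random utility or regular choice, many cyclic structures are also free of a gap. For networks without duplicates we have characterized these structures in both classes. What matters is which products have a more profitable neighbor, the cliques and holes that those products form, and the margins of the products considered alongside each hole.

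Two cases remain open. If each segment must follow a single MNL model, our conditions are sufficient, but our gap constructions use mixtures, so further structures may be gap-free. If some products share both fare and resources, the conditions remain sufficient under any fixed tie-breaking rule, but we do not claim that they are necessary.

## References

[1] Beeri, C., R. Fagin, D. Maier, M. Yannakakis. 1983. On the desirability of acyclic database schemes. *Journal of the ACM* **30**(3) 479–513.

[2] Berbeglia, G., G. Joret. 2020. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* **82** 681–720.

[3] Berge, C. 1989. *Hypergraphs: Combinatorics of Finite Sets*. North-Holland, Amsterdam.

[4] Bront, J. J. M., I. Méndez-Díaz, G. Vulcano. 2009. A column generation algorithm for choice-based network revenue management. *Operations Research* **57**(3) 769–784.

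[5] Chudnovsky, M., A. Scott, P. Seymour, S. Spirkl. 2020. Detecting an odd hole. *Journal of the ACM* **67**(1).

[6] Del Pia, A., A. Khajavirad. 2025. The complete edge relaxation for binary polynomial optimization. arXiv:2507.12831, revised June 2026.

[7] Feldman, J., A. Paul, H. Topaloglu. 2019. Assortment optimization with small consideration sets. *Operations Research* **67**(5) 1283–1299.

[8] Gallai, T. 1962. Graphen mit triangulierbaren ungeraden Vielecken. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* **7** 3–36.

[9] Gallego, G., G. Iyengar, R. Phillips, A. Dubey. 2004. Managing flexible products on a network. Tech. Rep. TR-2004-01, Columbia University.

[10] Gavril, F. 1977. Algorithms on clique separable graphs. *Discrete Mathematics* **19** 159–165.

[11] Liu, Q., G. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing & Service Operations Management* **10**(2) 288–310.

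[12] Meissner, J., A. K. Strauss, K. Talluri. 2013. An enhanced concave program relaxation for choice network revenue management. *Production and Operations Management* **22**(1) 71–87.

[13] Padberg, M. 1989. The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming* **45** 139–172.

[14] Strauss, A. K., K. Talluri. 2012. A tractable consideration set structure for network revenue management. Barcelona GSE Working Paper 606, October version.

[15] Strauss, A. K., K. Talluri. 2017. Tractable consideration set structures for assortment optimization and network revenue management. *Production and Operations Management* **26**(7) 1359–1368.

[16] Talluri, K. 2010. A randomized concave programming method for choice network revenue management. Working Paper 1215, Universitat Pompeu Fabra.

[17] Tarjan, R. E. 1985. Decomposition by clique separators. *Discrete Mathematics* **55**(2) 221–232.

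[18] Vorob'ev, N. N. 1962. Consistent families of measures and their extensions. *Theory of Probability and Its Applications* **7**(2) 147–163.

[19] Weller, A. 2016. Characterizing tightness of LP relaxations by forbidding signed minors. *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*.

[20] Weller, A., M. Rowland, D. Sontag. 2016. Tightness of LP relaxations for almost balanced models. *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*.
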